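# On Exact Regression and Linear Programming with Few Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

The least median-of-squares (LMS) problem with $k$ outliers asks for the slab of minimum height that contains all but $k$ of $n$ points in $\mathbb R^d$. It is a special case of linear programming with $k$ violated constraints, which Matoušek's 1995 algorithm solves in $nk^{d+O(1)}$ time for fixed $d$. Assuming the Hitting Set conjecture, we show that this product form is essentially optimal in high dimensions: for all $\varepsilon,C>0$ and every sufficiently large fixed $d$, neither problem can be solved exactly in $O(nk^{(1-\varepsilon)d}+k^{Cd})$ time. The same holds for Tukey depth, linear separation with $k$ errors, and the smallest enclosing ball with $k$ outliers. For counting the optimal slabs, the Strong Exponential Time Hypothesis suffices. For abstract LP-type problems of dimension $d\ge3$ with $n\ge 2d(k+1)$, we prove an unconditional lower bound of $\Omega(nk^{d-2})$ oracle calls.

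## 1 Introduction

A common way to make a fitting procedure robust is to let it discard some of the data. The best known example is Rousseeuw's *least median-of-squares* (LMS) estimator [Rou84]. In its general quantile form, we are given $n$ points in $\mathbb R^d$ and an integer $k$. We seek the slab of smallest vertical height that misses at most $k$ points, and we report its middle hyperplane. Throughout this paper, $k$ counts the *outliers*.

LMS is an instance of *linear programming with violations*: given $n$ linear inequalities, find the best point that violates at most $k$ of them. Matoušek [Mat95] solved this problem in $\mathbb R^d$ in $O(nk^d)$ time when the inequalities are feasible, and in $O(nk^{d+1})$ time in general. His algorithm visits every local optimum with at most $k$ violations and spends linear time on each. It applies more generally to the LP-type problems of Sharir and Welzl [SW92]. It therefore also gives $nk^{d+O(1)}$ bounds for Tukey depth, linear separation with $k$ errors, and the smallest enclosing ball with $k$ outliers.

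There are several reasons to hope that this product can be replaced by a sum such as $n+k^d$. In the plane, Chan [Cha05] achieved $O((n+k^2)\log n)$ expected time. Erickson, Har-Peled, and Mount [EHM06] solved LMS in $O(n^d\log n)$ time, which has the desired form when $k=\Omega(n)$. Approximation also gives a sum. Following Har-Peled and Wang [HW04], Agarwal, Har-Peled, and Yu [AHY08] constructed coresets of size $O(k)$ for any fixed accuracy, and running the algorithm of [EHM06] on such a coreset approximates LMS in $O(n+k^d\log k)$ time. For exact solutions in high dimensions, however, range searching gives near-linear time only for $k\le n^{O(1/d^2)}$ [Cha96].

Erickson et al. put the reach of the few-outlier methods of their time, exact and approximate, at roughly $n^{1/2d}$ outliers, and asked whether these methods extend further. They also proved a lower bound of $\Omega(\min\{k,n-k\}^d)$, assuming that affine degeneracy testing takes $\Omega(n^d)$ time; see [MOP26] for lower bounds on classification. When $k$ is small, their hard instances have only $O(k)$ relevant points, so they leave an $O(n+k^d)$ algorithm possible.

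In this paper we show that, under the Hitting Set conjecture stated below, the product cannot be avoided. For every $\alpha\ge1$ and $\varepsilon>0$, and every sufficiently large fixed $d$, none of the problems above can be solved in $O(k^{(\alpha+1-\varepsilon)d})$ time on inputs of size $n\le k^{\alpha d}$. Matoušek's algorithm takes $k^{(\alpha+1)d+O(1)}$ time on these inputs, so its exponent is optimal up to a factor that tends to $1$. In particular, for every $c>0$ and all large $d$, exact LMS with $n^{c/d}$ outliers has no near-linear algorithm. Approximate LMS does have one when $c\le1$.

The main step is an unconditional embedding theorem. Take *any* $M$ points in $\mathbb R^D$. We construct inequalities in $\mathbb R^{D+g}$ whose solutions with at most $k=O(M^{1/(g-1)})$ violations project onto exactly those points. Thus the local optima of a linear program with violations can encode an arbitrary point set of almost the same size. Checking them against the remaining constraints is then a general offline range searching problem.

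The other ingredients adapt earlier ideas. Simulating circuits by linear inequalities goes back to Dobkin, Lipton, and Reiss [DLR79]. The passage from Boolean vectors to low-dimensional geometry is due to Williams [Wil18] and Chen [Che20], and Saha, Xu, and Ye [SXY26] recently brought it down to arbitrarily slowly growing dimension using number-field techniques.

We do not use the 3SUM hypothesis, which is now known to be false [AV26]. Our main assumption is due to Abboud, Vassilevska Williams, and Wang [AVW16]. All three conjectures below refer to randomized algorithms.

**Conjecture 1.1 (Hitting Set).** *For every $\delta>0$ there is a $c$ such that no $O(N^{2-\delta})$-time algorithm decides, given sets $X,Y\subseteq\{0,1\}^{\lceil c\log N\rceil}$ of size $N$, whether some $x\in X$ has $\langle x,y\rangle>0$ for all $y\in Y$.*

For counting or listing the optimal solutions, we obtain the lower bound for every $\alpha>0$ from the Strong Exponential Time Hypothesis, stated here in its sparse form [IPZ01].

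**Conjecture 1.2 (SETH).** *For every $\delta>0$ there is a $c$ such that no $O(2^{(1-\delta)N})$-time algorithm decides satisfiability of CNF formulas with $N$ variables and at most $cN$ clauses.*

We need a third assumption only to extend the main lower bound to $\alpha<1$. It is a variant, with linearly many clauses, of the $\forall\exists$-SETH of [ABHS20].

**Conjecture 1.3.** *For all $\beta\in(0,1)$ and $\delta>0$ there is a $c$ such that no $O(2^{(1-\delta)N})$-time algorithm decides, for a CNF formula with $N$ variables and at most $cN$ clauses, whether every assignment to the first $\lceil\beta N\rceil$ variables extends to a satisfying assignment.*

The dimension at which our conditional bounds begin depends on the constants in these conjectures, and is therefore not explicit.

Section 2 fixes terminology. Section 3 proves the embedding theorem, and Section 4 derives the lower bounds. Section 5 shows that the decision problem has short certificates, which explains why our main result assumes Conjecture 1.1 rather than SETH.

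## 2 Nomenclature and Notation

A *system* is a finite multiset of inequalities $\langle a_i,z\rangle\le b_i$. A point is *$k$-feasible* if it violates at most $k$ of them. Note that a $k$-feasible point satisfies every inequality that occurs $k+1$ times. A *slab* of *height* $2h$ is a set
$$\{(x,y)\in\mathbb R^{d-1}\times\mathbb R:\ |y-\langle\theta,x\rangle-\theta_0|\le h\}.$$

We study six problems. The input to each is an integer $k\ge2$ and a multiset of $n$ inequalities or points in $\mathbb R^d$.

- **Feasibility:** Does the system have a $k$-feasible point?
- **Optimization:** Given a feasible system, minimize a linear function over its $k$-feasible points.
- **LMS:** Find the minimum height of a slab containing all but at most $k$ points.
- **Depth:** Does some open halfspace with the origin on its boundary contain all but at most $k$ points? Equivalently, is the Tukey depth of the origin at most $k$?
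- **Separation:** Can red and blue points be strictly separated by a hyperplane after at most $k$ deletions?
- **Ball:** Find the minimum squared radius of a ball containing all but at most $k$ points.

The dimension is always fixed, and hidden constants may depend on it and on other fixed parameters. Fixed parameters such as $\alpha$ and $\varepsilon$ are rational. The notation $\tilde O$ hides polylogarithmic factors. The conditional lower bounds are for the word RAM with error probability at most $1/3$, and they hold for integer inputs of absolute value $n^{O(1)}$.

## 3 Embedding Point Sets

A *register* over a finite set $A$ consists of points $z^a$ and affine functions $\lambda_a$, for $a\in A$, such that
$$\lambda_a(z^a)=0\qquad\text{and}\qquad\lambda_a(z^b)\ge1\quad(b\ne a).$$
We first show how a budget of violations can force a vector of variables to be one of the points of a large register.

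Fix $g\ge2$, and let $\kappa\ge1$. Let $J$ be the set of vectors $j=(j_1,\dots,j_g)$ of positive integers with sum $\kappa+g$. Then $|J|=\binom{\kappa+g-1}{g-1}=\Theta(\kappa^{g-1})$. For $j\in J$ and $s\in\mathbb R^g$, define
$$s^j=(j_1^2,\dots,j_g^2),\qquad \lambda_j(s)=\Big(\prod_{i=1}^g j_i\Big)\Big(\sum_{i=1}^g\frac{s_i}{j_i}-(\kappa+g)\Big).$$
The coefficients of $\lambda_j$ are integers of absolute value $O(\kappa^{g+1})$. A *selector* consists of two kinds of inequalities:

- the *steps* $s_i\le t^2$, for $1\le i\le g$ and $t=1,\dots,\kappa+1$;
- the *guards* $\lambda_j(s)\ge0$, for $j\in J$.

**Lemma 3.1.** *(a) The points $s^j$ and functions $\lambda_j$ form a register over $J$. Each $s^j$ satisfies all guards and violates exactly $\kappa$ steps.*

*(b) If $s$ satisfies all guards and violates at most $\kappa$ steps, then $s=s^j$ for some $j\in J$.*

**Proof:** (a) Any two vectors $j,j'\in J$ have the same sum $\kappa+g$, so
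$$\sum_i\frac{(j_i')^2}{j_i}-(\kappa+g)=\sum_i\frac{(j_i'-j_i)^2}{j_i}.$$
Hence the integer $\lambda_j(s^{j'})$ is zero if $j=j'$ and positive otherwise. The point $s^j$ violates $j_i-1$ steps in coordinate $i$, for a total of $\kappa$.

(b) Suppose that $s$ violates $v_i$ steps in coordinate $i$. These are the first $v_i$ steps, and $v_i\le\kappa$, so $s_i\le(v_i+1)^2$. Since $\sum_i(v_i+1)\le\kappa+g$, some $j\in J$ has $j_i\ge v_i+1$ for all $i$. Then $s\le s^j$ in every coordinate. The function $\lambda_j$ is strictly increasing in every coordinate and vanishes at $s^j$. The guard $\lambda_j(s)\ge0$ therefore forces $s=s^j$. $\square$

Once a vector is known to be a point of a register, ordinary inequalities can evaluate any function of it.

**Lemma 3.2.** *Consider a register over $A$ and a function $f:A\to[-W,W]$. If $z=z^b$, then the $2|A|$ linear inequalities*
$$|w-f(a)|\le2W\lambda_a(z)\qquad(a\in A)$$
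*all hold if and only if $w=f(b)$.*

**Proof:** The inequalities for $a=b$ say that $w=f(b)$. For $a\ne b$, the right side is at least $2W\ge|f(b)-f(a)|$. $\square$

**Theorem 3.3.** *Let $p_1,\dots,p_M$ be points and let $Q$ be a set of $m$ closed halfspaces in $\mathbb R^D$. Fix $g\ge2$, and suppose that $\binom{k+g-1}{g-1}\ge M$. In $O(m+k^g)$ time, we can construct a system of $m+O(k^g)$ inequalities in $\mathbb R^{g+D}$ whose $k$-feasible points correspond bijectively to the indices $i$ with $p_i\in\bigcap Q$. If the input consists of integers bounded by $U$, the coefficients are integers bounded by $O(Uk^{g+1})$.*

**Proof:** The variables are $s\in\mathbb R^g$ and $w\in\mathbb R^D$. Take a selector on $s$ with $\kappa=k$, and assign distinct elements $j(1),\dots,j(M)$ of $J$ to the points. The system contains $k+1$ copies of each guard, and one copy of each of the following:

1. the steps;
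2. the inequality $\lambda_j(s)\ge1$, for each unassigned $j\in J$;
3. for each coordinate of $w$, the inequalities of Lemma 3.2 for the function that sends $j(i)$ to that coordinate of $p_i$;
4. the inequalities of $Q$, applied to $w$.

A $k$-feasible point satisfies the guards, so $s=s^j$ for some $j$ by Lemma 3.1(b). This point already violates $k$ steps, so it must satisfy all other inequalities. Thus $j=j(i)$ for some $i$, $w=p_i$, and $p_i\in\bigcap Q$. Conversely, if $p_i\in\bigcap Q$, then $(s^{j(i)},p_i)$ violates $k$ steps and nothing else. $\square$

**Corollary 3.4.** *Suppose that Feasibility in $\mathbb R^d$ can be solved in $\tilde O(n+k^t)$ time, where $t\ge d$. Then for $D\le d-2$, in the same model of computation, we can decide in $\tilde O(m+M^{t/(d-D-1)})$ time whether one of $M$ points in $\mathbb R^D$ lies in the intersection of $m$ halfspaces.*

**Proof:** Apply Theorem 3.3 with $g=d-D$ and $k=O(M^{1/(g-1)})$. $\square$

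For example, an $\tilde O(n+k^d)$ algorithm for $d=21$ would solve the case $D=4$, $m=M$ in $\tilde O(M^{21/16})$ time. This would beat the exponent $4/3$ given by halfspace range searching [Mat92]. Similarly, taking $d=2D+1$, an exponent $t=o(d^2)$ would give $\tilde O(m+M^{o(D)})$ time, where the classical bound is about $m+M^{\lfloor D/2\rfloor}$.

The system in Theorem 3.3 is larger than the point set. We can avoid this when the points have a succinct description. A *table circuit* has $r$ inputs and $q$ gates, where $r$ and $q$ are fixed. Each input and gate has a finite range of integer values. Each gate is a function of at most two inputs or earlier gates, and is given by a complete table. The values of $D$ designated gates form the output point.

**Theorem 3.5.** *Consider a table circuit whose tables have total size $\sigma$, and a set $Q$ of $m$ closed halfspaces in $\mathbb R^D$ with integer coefficients. Fix $g\ge2$, suppose that each input takes at most $\binom{\kappa+g-1}{g-1}$ values, and let $k=r\kappa$. In $O(m+\sigma+\kappa^g)$ time, we can construct a system in $\mathbb R^{rg+2q}$ whose $k$-feasible points correspond bijectively to the input tuples with output in $\bigcap Q$. Its coefficients are integers bounded by a polynomial in $\kappa$ and the given numbers.*

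**Proof:** Give each input its own selector, with $k+1$ copies of every guard. Assign elements of $J$ to the values of the input, and exclude the unassigned elements as before. By Lemma 3.1, a point that satisfies the guards violates at least $\kappa$ steps of each selector. A $k$-feasible point therefore violates exactly $\kappa$ steps of each, selects one value for each input, and satisfies all other inequalities.

Give each gate two variables $(w,w')$. The points $(a,a^2)$ and functions $\lambda_a(w,w')=w'-2aw+a^2$ form a register over the range of the gate. Two registers, over $A$ and $B$, combine into a register over $A\times B$ by adding their functions. For a gate with table $f$, apply Lemma 3.2 to the register of its arguments twice, forcing $w=f$ and $w'=f^2$. By induction over the gates, each input tuple has exactly one extension satisfying these inequalities, and that extension records the values of the gates. Finally, impose $Q$ on the output variables. $\square$

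## 4 Lower Bounds

We use the following form of the dimension reduction of [Che20, SXY26]. We claim no novelty for it, but we prove it in the appendix because we need this particular formulation.

**Lemma 4.1.** *For every $\delta>0$ there is an integer $\ell$ with the following property. For all large $L$, in $O(2^{\delta L})$ time we can tabulate a map $\psi:\{0,1\}^{\lceil L/\ell\rceil}\to\mathbb Z$ and a set $T\subset\mathbb Z$ such that, for all $x,y\in\{0,1\}^L$,*
$$\langle x,y\rangle=0\iff\sum_{i=1}^{\ell}\psi(x_i)\psi(y_i)\in T.$$
*Here $x_1,\dots,x_\ell$ are the consecutive blocks of $x$, padded with zeros, and likewise for $y$. The size of the table, the size of $T$, and all integers involved are at most $2^{\delta L}$ in absolute value.*

Let $D=\ell+\ell^2$. Map $x$ to the point $p(x)\in\mathbb Z^D$ with coordinates $w_i=\psi(x_i)$ and $w_{ij}=\psi(x_i)\psi(x_j)$. For a set $Y$ of Boolean vectors, let $Q(Y)$ consist of the halfspaces
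$$\sum_{i,j}\psi(y_i)\psi(y_j)\,w_{ij}-2t\sum_i\psi(y_i)\,w_i+t^2\ge1\qquad(y\in Y,\ t\in T).$$
At $p(x)$, the left side equals $\big(\sum_i\psi(x_i)\psi(y_i)-t\big)^2$. Hence
$$p(x)\in\bigcap Q(Y)\iff\langle x,y\rangle>0\ \text{ for all }y\in Y.\tag{1}$$

We also need a standard fact about precision.

**Lemma 4.2.** *Consider a system in $\mathbb R^d$ with integer coefficients bounded by $U\ge1$. Let $R=d!\,U^d$ and $\tau=1/(2(d+1)R)$. Every feasible subsystem has a solution in $[-R,R]^d$. Every infeasible subsystem remains infeasible when $\tau$ is added to each right-hand side.*

**Proof:** For the first claim, apply Cramer's rule to a minimal face. For the second, a minimal infeasible subsystem has at most $d+1$ inequalities. Its Farkas multipliers can be chosen to be minors of order at most $d$, so they are integers bounded by $R$. They derive $0\le b$ for some integer $b\le-1$, and the relaxation increases $b$ by at most $1/2$. $\square$

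### 4.1 Linear Inequalities

**Theorem 4.3.** *Let $\alpha\ge1$ and $0<\varepsilon<1$. Under Conjecture 1.1, for every sufficiently large $d$, Feasibility in $\mathbb R^d$ with $n\le k^{\alpha d}$ cannot be solved in $O(k^{(\alpha+1-\varepsilon)d})$ time.*

**Proof:** Let $\eta=\varepsilon/(5\alpha)$, and take $c$ from Conjecture 1.1 with $\delta=\eta/2$. Apply Lemma 4.1 with $\delta=\eta/c$. This fixes $D$ independently of $d$. Let $d$ be large enough that $g=d-D$ satisfies $(1+2\eta)(g-1)>d$, and suppose that the algorithm exists in this dimension.

Given $X$ and $Y$ of size $N$, compute the points $p(x)$ and the $O(N^{1+\eta})$ halfspaces $Q(Y)$. Set
$$k=\big\lceil N^{(1+2\eta)/(\alpha d)}\big\rceil,\qquad M=\lceil N^{1/\alpha}\rceil.$$
By the choice of $d$, we have $\binom{k+g-1}{g-1}\ge M$ for large $N$.

Divide $X$ into $O(N^{1-1/\alpha})$ groups of size at most $M$, and apply Theorem 3.3 to each group and $Q(Y)$. Each resulting system has $O(N^{1+\eta}+k^g)$ inequalities. For large $N$ this is at most $k^{\alpha d}$, because $k^{\alpha d}\ge N^{1+2\eta}$ and $g<\alpha d$. By (1), the Hitting Set instance is positive exactly when one of the systems has a $k$-feasible point.

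Run the algorithm $O(\log N)$ times on each system and take the majority answer. Up to this logarithmic factor, the exponent of $N$ in the total running time is
$$1-\frac1\alpha+(1+2\eta)\Big(1+\frac{1-\varepsilon}{\alpha}\Big)\le2-\frac\varepsilon\alpha+4\eta=2-\eta.$$
This contradicts the choice of $c$. $\square$

**Theorem 4.4.** *Let $\alpha>0$ and $0<\varepsilon<1$. For every sufficiently large $d$, the following problems on systems of $n\le k^{\alpha d}$ inequalities in $\mathbb R^d$ cannot be solved in $O(k^{(\alpha+1-\varepsilon)d})$ time:*

*(a) under Conjecture 1.2, counting the $k$-feasible points, even if their number is promised to be between $1$ and $k^d$;*

*(b) under Conjecture 1.3, Feasibility.*

**Proof:** Set $\beta=1/(1+\alpha)$, $\gamma=\varepsilon\beta$, $\eta=\alpha\beta\gamma/3$, and $r=\lceil1/\eta\rceil$. Take an integer $c$ from the relevant conjecture with $\delta=\gamma^2$. Let $\varphi(u,v)$ be a formula with $N$ variables and at most $cN$ clauses, where $u$ consists of the first $\lceil\beta N\rceil$ variables. In case (a) we may assume that one variable of $u$ is fresh and forms a unit clause. Then at least one assignment to $u$ has no satisfying extension.

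Let $x(u)\in\{0,1\}^{cN}$ indicate the clauses not satisfied by any literal of $u$, and define $y(v)$ in the same way. Then $\varphi(u,v)$ holds exactly when $\langle x(u),y(v)\rangle=0$. Apply Lemma 4.1 with $\delta=\eta/c$, and let $Y$ be the set of all vectors $y(v)$. Since $1-\beta=\alpha\beta$, the set $Q(Y)$ has $O(2^{(\alpha\beta+\eta)N})$ halfspaces.

We compute $p(x(u))$ by a table circuit. Its $r$ inputs are nearly equal parts of $u$, each taking $O(2^{\beta N/r})$ values. Each of the $\ell$ blocks of $x(u)$ is the bitwise AND of $r$ strings, one determined by each input, so $r$ gates compute it. Another $\ell$ gates apply $\psi$, and $\ell^2$ gates form the products. Every range has size $O(2^{\eta N})$, except those of the product gates, which feed no other gate. The tables thus have total size $O(2^{2\eta N})$. The number $q$ of gates does not depend on $N$ or $d$.

Let $g=\lfloor(d-2q)/r\rfloor$, and let $d$ be large enough that $(1+\gamma)r(g-1)>d$. Set $\kappa=\lceil2^{(1+\gamma)\beta N/d}\rceil$ and $k=r\kappa$. For large $N$, the hypothesis of Theorem 3.5 holds, and $\kappa^g=O(2^{2\eta N})$. Apply that theorem, and add inequalities that set any unused coordinates to zero. The system has
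$$O\big(2^{(\alpha\beta+2\eta)N}\big)\le2^{(\alpha\beta+3\eta)N}\le k^{\alpha d}$$
inequalities.

By (1), the $k$-feasible points correspond to the assignments $u$ that have no satisfying extension. Their number equals $2^{\lceil\beta N\rceil}\le k^d$ exactly when $\varphi$ is unsatisfiable. It is zero exactly when every $u$ extends. In either case, the supposed algorithm solves the conjectured problem in time
$$O(k^{(\alpha+1-\varepsilon)d})=O(2^{(1+\gamma)(1-\gamma)N})=O(2^{(1-\gamma^2)N}),$$
a contradiction. $\square$

The hardness of Feasibility does not depend on repeated or degenerate inequalities. To see this, add $k+1$ copies of the inequalities $|z_i|\le R$, add $\tau/2$ to all right-hand sides, and perturb every coefficient arbitrarily by at most $\tau/(8d(R+1))$. Every $k$-feasible point of the new system has $\|z\|_\infty\le2(R+1)$. On that cube, the perturbation changes each inequality by less than $\tau/2$. By Lemma 4.2, the answer is unchanged.

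### 4.2 Reducing Inequalities to Slabs and Balls

**Theorem 4.5.** *An instance of Feasibility in $\mathbb R^{d-1}$ with $n$ inequalities and integer coefficients bounded by $U\ge2$ reduces, in $O((n+k)\log U)$ time, to each of the other five problems in $\mathbb R^d$. The new instance has the same $k$, has size $n+O(k)$, and consists of integers bounded by $U^{O(1)}$.*

**Proof:** Let the inequalities be $\langle a_i,z\rangle\le b_i$, and take $R$ and $\tau$ from Lemma 4.2.

*Optimization.* Minimize $w$ subject to the inequalities $\langle a_i,z\rangle-w\le b_i$ and $k+1$ copies of $w\ge0$. This system is feasible. Its optimum with $k$ violations is zero exactly when the original system has a $k$-feasible point.

*LMS.* Let $h=dUR$. Take the points $(a_i,b_i-h)$, together with $k+1$ copies each of $(0,h)$ and $(0,-h)$. A slab that misses at most $k$ points contains both repeated points. Its height is therefore at least $2h$, and equality forces $\theta_0=0$. A slab of height $2h$ with $\theta_0=0$ contains the $i$th point exactly when
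$$0\le b_i-\langle a_i,\theta\rangle\le2h.$$
The second inequality is automatic when $\|\theta\|_\infty\le R$. By Lemma 4.2, the minimum height is $2h$ exactly when a $k$-feasible point exists.

*Depth.* Let $P$ consist of the points $(-a_i,b_i+\tau)$ and $k+1$ copies of $(0,1)$. The inner normal of a suitable halfspace has positive last coordinate, so we may write it as $(z,1)$. This halfspace contains the $i$th point exactly when $\langle a_i,z\rangle<b_i+\tau$. By Lemma 4.2, the two instances have the same answer.

*Separation.* Color $P$ red, and add $k+1$ blue copies of the origin. A finite set is strictly separable from the origin exactly when it lies in an open halfspace with the origin on its boundary. So the answer is the same as for Depth.

*Ball.* Normalize the points of $P$, which are nonzero, to unit length. A ball of radius less than $1$ with center $o$ contains only unit vectors $p$ with $\langle o,p\rangle>0$. Hence in a negative instance the optimal radius is at least $1$.

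In a positive instance, take a $k$-feasible $z\in[-R,R]^{d-1}$, and let $\nu$ be the unit vector in direction $(z,1)$. All but at most $k$ of the normalized points satisfy $\langle\nu,p\rangle\ge\mu$, where $\mu=\tau/(2dUR)$. These points lie in the ball with center $\mu\nu$ and radius $\sqrt{1-\mu^2}\le1-\mu^2/2$. Moving each point by at most $\mu^2/8$ onto a rational grid preserves a gap between the two cases.

In the last three reductions, we finish by scaling the coordinates to integers. $\square$

**Theorem 4.6.** *Let $0<\varepsilon<1$. Each statement below holds for every $d$ that is sufficiently large in terms of its parameters.*

*(a) Under Conjecture 1.1, for $\alpha\ge1$, none of the six problems can be solved in $O(k^{(\alpha+1-\varepsilon)d})$ time on inputs with $n\le k^{\alpha d}$. Under Conjecture 1.3, this holds for every $\alpha>0$.*

*(b) Under Conjecture 1.1, for $C>0$, none of the six problems can be solved in $n^{1+o(1)}k^{(1-\varepsilon)d}+O(k^{Cd})$ time. For $c>0$, none can be solved in $n^{1+o(1)}$ time on all inputs with $k\le n^{c/d}$.*

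*(c) Under Conjecture 1.2, for $\alpha>0$, the optimal LMS slabs cannot be counted or listed in $O(k^{(\alpha+1-\varepsilon)d})$ time on inputs with $n\le k^{\alpha d}$, even if there are at most $k^d$ of them.*

**Proof:** For large $d$ we have $(\alpha+1-\varepsilon)d\le(\alpha+1-\varepsilon/2)(d-1)$. For large $k$ we then also have $k^{\alpha(d-1)}+O(k)\le k^{\alpha d}$. Thus (a) follows from Theorem 4.5 and Theorems 4.3 and 4.4(b), applied in dimension $d-1$ with $\varepsilon/2$.

For the first claim of (b), apply (a) with $\alpha\ge\max\{1,C\}$ and $\varepsilon/2$. For the second, take $\alpha\ge\max\{1,1/c\}$. Before applying Theorem 4.5, pad the system with copies of $0\le1$ until it has $\lceil k^{\alpha d}\rceil$ inequalities.

For (c), start from Theorem 4.4(a). There are finitely many $k$-feasible points, so each is the only solution of the inequalities it satisfies. By Lemma 4.2, they all lie in $[-R,R]^{d-1}$. At least one exists, so the LMS reduction puts them in bijection with the optimal slabs. $\square$

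Under Conjecture 1.1, the exponent $t$ in any $\tilde O(n+k^t)$ algorithm must therefore grow faster than linearly in $d$. The known upper bound is quadratic. We leave this gap open, although Corollary 3.4 identifies an obstacle to improving the upper bound.

### 4.3 Abstract LP-Type Problems

Matoušek's algorithm uses only the axioms of an LP-type problem. Such a problem is a function $w$ on the subsets of a set of constraints, satisfying two conditions whenever $F\subseteq G$. First, $w(F)\le w(G)$. Second, if $w(F)=w(G)$, then adding a constraint increases $w(F)$ exactly when it increases $w(G)$. A *basis* of $G$ is a minimal subset with the same value, and the *dimension* is the largest size of a basis.

We allow an oracle that evaluates $w$ on any set of at most $d+1$ constraints. It simulates a violation test or basis computation with $O(1)$ calls. In this model, the $O(nk^d)$ bound is optimal up to a factor $k^2$, with no complexity assumption.

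**Theorem 4.7.** *Fix $d\ge3$, and let $n\ge2d(k+1)$. Computing the least value attainable by deleting at most $k$ of the $n$ constraints of an LP-type problem of dimension at most $d$ requires $\Omega(nk^{d-2})$ oracle calls. This holds for randomized algorithms, and even if every set has a unique basis.*

**Proof:** Let $g=d-1$. We use *steps* $(i,t)$, for $1\le i\le g$ and $1\le t\le k+1$, and $m=n-g(k+1)\ge n/2$ *tests* numbered $1,\dots,m$. For a set $G$ of constraints, let $v_i(G)$ be the largest $t$ with $(i,t)\in G$, or $0$ if there is none. Given a Boolean matrix $A$ with rows indexed by vectors $v$, define
$$w(G)=\sum_iv_i(G)+\frac{\max\big(\{0\}\cup\{\text{tests }h\in G:A[v(G),h]=1\}\big)}{m+1}.$$

The second term is less than $1$, so $w$ is monotone. If $F\subseteq G$ have equal values, then they have the same vector $v$ and the same second term. These data determine which constraints increase the value. The unique basis of $G$ consists of its highest step in each coordinate and its maximizing test, where these exist.

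After $k$ deletions the value is at least $g(k+1)-k$. Equality can be attained exactly when one of the $M=\binom{k+g-1}{g-1}=\Theta(k^{d-2})$ rows with $\sum_iv_i=g(k+1)-k$ is entirely zero. Set all other rows to zero. Each oracle call reads at most $d+1$ entries of $A$.

Now place a single $1$ at an independent random position in each of the $M$ rows. Compare this matrix with the one obtained by erasing one of these ones at random. To distinguish the two with error at most $1/3$, an algorithm must find at least $M/3$ ones of the first matrix in expectation.

Suppose that the algorithm reads at most $E$ entries. It reads at least half of a row in at most $2E/m$ rows. While less than half of a row has been read, each new read finds its $1$ with probability at most $2/m$. So the algorithm finds at most $4E/m$ ones in expectation, and $E\ge Mm/12$. $\square$

## 5 Short Certificates

The answer to Feasibility can be verified in additive time, by recording the search graph of Matoušek's algorithm.

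**Theorem 5.1.** *For integer coefficients bounded by $n^{O(1)}$, both positive and negative instances of Feasibility in $\mathbb R^d$ have certificates that can be checked deterministically in $O(n+k^{d+2})$ time.*

**Proof:** For a positive instance, give a $k$-feasible point with rational coordinates of $O(\log n)$ bits.

For a negative instance, the certificate is a list of pairs $(S,B)$ of disjoint sets of inequalities with three properties.

1. The first pair has $S=\emptyset$.
2. In every pair, $|S|\le k$, $|B|\le d+1$, and $B$ is infeasible.
3. If $|S|<k$ and $h\in B$, there is a pointer to a later pair $(S',B')$ with $S'\subseteq S\cup\{h\}$.

Each pair can be checked in $O(k)$ time. To see that the list proves the claim, let $Z$ be any set of at most $k$ inequalities, and take the last pair with $S\subseteq Z$. If $B$ contained some $h\in Z$, then $|S|<k$, and property 3 would give a later such pair. So the infeasible set $B$ survives the deletion of $Z$.

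It remains to construct a short list. Increase each $b_i$ by a generic amount in $(0,\tau)$. For a set $S$, let $o(S)$ be the lexicographically smallest point $(w,z)$ such that $w\ge-1$, $z\in[-R,R]^d$, and $\langle a_i,z\rangle-w\le b_i$ for all $i\notin S$. By genericity, $o(S)$ is a simple vertex. Let $B(S)$ be the set of input inequalities tight at $o(S)$, and let $V(S)\subseteq S$ be the set violated there. Then $o(V(S))=o(S)$.

If $|S|\le k$, then $w>0$ at $o(S)$, by Lemma 4.2. The point $o(S)$ remains optimal when only $B(S)$ and the bounds on $w$ and $z$ are kept. By the same lemma, $B(S)$ is infeasible in the original system.

List the pairs $(S,B(S))$ with $V(S)=S$ and $|S|\le k$, in decreasing order of $o(S)$. Deleting an inequality $h\in B(S)$ strictly decreases the optimum, so $S'=V(S\cup\{h\})$ gives property 3.

We count the pairs as in [CS89]. Keep each inequality independently with probability $1/(k+1)$. A listed point $o(S)$ is the optimum of the sample if all of $B(S)$ and none of $S$ is kept. This has probability at least $(k+1)^{-(d+1)}/e$. These events are disjoint, so there are $O(k^{d+1})$ pairs. $\square$

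By the argument of Carmosino et al. [CGI+16], a deterministic fine-grained reduction that derived Theorem 4.3 from SETH would therefore refute the nondeterministic version of SETH.

## A Proof of the Dimension Reduction

**Proof of Lemma 4.1:** Let $p>31$ be a prime, to be chosen at the end, and let $\ell=p-1$. Call $\psi:\{0,1\}^b\to\mathbb Z$ a *packing* if the integer $\sum_{i=1}^\ell\psi(x_i)\psi(y_i)$ determines whether $\sum_i\langle x_i,y_i\rangle=0$. In expressions of the form $p^{O(b)}$ below, the hidden constant is absolute.

**(a) Number fields.** We use the Golod–Shafarevich criterion with a split prime [Mai96, Gur03]. Let $\mathfrak p$ be a prime of a number field $K_0$, and let $u$ be the 2-rank of its group of $\{\mathfrak p\}$-units. Suppose that the class group modulo $\mathfrak p$ has 2-rank at least $2+2\sqrt{u+1}$. Then $K_0$ has an infinite Galois 2-extension, unramified at all finite and infinite places, in which $\mathfrak p$ splits completely.

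Take $K_0=\mathbb Q(\sqrt{p\cdot3\cdot5\cdots31})$, where the product includes the ten odd primes up to $31$. Let $\mathfrak p$ be the prime above $p$; its residue field is $\mathbb F_p$. Here $u=3$. At least eleven primes ramify, so genus theory shows that the class group has 2-rank at least $9$. The rank is at least $8$ modulo $\mathfrak p$, and the criterion applies.

Thus, for every power of two $b$, there is a totally real field $K$ of degree $\nu=2b$ with root discriminant $\Delta=O(\sqrt p)$ and with distinct primes $\mathfrak p_1,\dots,\mathfrak p_b$ of residue field $\mathbb F_p$.

**(b) Small packings exist.** View the ring of integers $\mathcal O_K$ as a lattice in $\mathbb R^\nu$ through its real embeddings. The dual lattice is the inverse different, whose nonzero elements have field norm at least $\Delta^{-\nu}$ in absolute value. By the AM–GM inequality, they have Euclidean length at least $\sqrt\nu/\Delta$. The covering radius of a lattice in $\mathbb R^\nu$, times the minimum length in its dual, is at most $\nu$ [Ban93]. So $\mathcal O_K$ has covering radius at most $\sqrt\nu\,\Delta$.

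For $x\in\{0,1\}^b$, use the Chinese remainder theorem to choose $\xi_x\in\mathcal O_K$ whose residue modulo $\mathfrak p_j$ is the $j$th bit of $x$. By reducing modulo $p\mathcal O_K$, we may assume that $\|\xi_x\|_2\le p\sqrt\nu\,\Delta$.

Consider a sum $\zeta=\sum_{i=1}^\ell\xi_{x_i}\xi_{y_i}$. Its residue modulo $\mathfrak p_j$ counts the indices $i$ for which both $x_i$ and $y_i$ have a $1$ in position $j$. Since $\ell<p$, we have $\sum_i\langle x_i,y_i\rangle=0$ exactly when all these residues vanish. Also, by Cauchy–Schwarz, $\|\zeta\|_1\le\nu A$, where $A=\ell p^2\Delta^2$.

Fix one real embedding $\iota$. If $\zeta\ne\zeta'$ are two such sums, then the norm of $\zeta-\zeta'$ is a nonzero integer. By AM–GM, the product of its other $\nu-1$ conjugates is at most $(4A)^\nu$ in absolute value. Hence
$$|\iota(\zeta)-\iota(\zeta')|\ge(4A)^{-\nu}.$$
Put $\Lambda=7\ell\sqrt{\nu A}\,(4A)^\nu$ and $\psi(x)=\lfloor\Lambda\,\iota(\xi_x)\rfloor$. Since $|\iota(\xi_x)|\le\sqrt{\nu A}$,
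$$\Big|\sum_i\psi(x_i)\psi(y_i)-\Lambda^2\iota(\zeta)\Big|\le3\ell\Lambda\sqrt{\nu A}<\tfrac12\Lambda^2(4A)^{-\nu}.$$
So the integer sum determines $\zeta$, and $\psi$ is a packing with values bounded by $p^{O(b)}$. Padding with zeros extends this to every $b$.

**(c) Computing a packing.** Let $b=\lceil L/\ell\rceil$ and $b_0=\lceil\frac12\log_2b\rceil$. By (b), there is a packing $\psi_0$ on $b_0$ bits with values bounded by $W=p^{c_0b_0}$, for an absolute integer $c_0\ge1$. For fixed $p$, exhaustive search finds one in $2^{O(\sqrt b\log b)}$ time.

Let $P=2\ell W^2$, so that $P\ge b$. For large $b$, we can choose $\lceil b/b_0\rceil$ distinct primes $q_t$ in $(P,P^2]$. Cut $x\in\{0,1\}^b$ into pieces $x^t$ of length $b_0$, padded with zeros. Let $\psi(x)$ be the least nonnegative integer congruent to $\psi_0(x^t)$ modulo $q_t$ for every $t$.

The sum $\sum_i\psi(x_i)\psi(y_i)$ determines each sum $\sum_i\psi_0(x_i^t)\psi_0(y_i^t)$ modulo $q_t$. The latter has absolute value at most $P/2$, so it is determined exactly. Hence $\psi$ is a packing, and its values are bounded by $P^{2\lceil b/b_0\rceil}=p^{O(b)}$.

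**(d) The set $T$.** Let $T$ be the $\ell$-fold sumset of $\{\psi(x)\psi(y):\langle x,y\rangle=0\}$. Since $\psi$ is a packing, $T$ has the required property. We can tabulate $\psi$ and compute $T$ by dynamic programming in time
$$p^{O(b)}=2^{O(L\log p/p)},$$
and all sizes and integers obey the same bound. For $p$ large enough in terms of $\delta$, this is at most $2^{\delta L}$. $\square$
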